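\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ua}{\underline{a}}
\newcommand{\us}{\underline{s}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uxt}{\underline{\tilde{x}}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\oPe}{\overline{P}_e}
\newcommand{\rbmd}{R_{\text{BMD}}}

\begin{document}

\title{Achievable Information Rates for Probabilistic Amplitude Shaping: A Short Proof by Counting Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
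\maketitle

\begin{abstract}
Probabilistic amplitude shaping (PAS) places shaped data in the amplitudes of the channel inputs, unshaped data in a fraction $\gamma$ of the signs, and parity in the other signs.
G\"{u}ltekin, Alvarado, and Willems gave four achievability theorems for this structure.
They concern memoryless channels with amplitude shift keying inputs whose sign is uniform and independent of the amplitude $A$.
For $0\leq\gamma<1$, the rate $H(A)+\gamma$ is achievable with symbol-metric decoding if it is at most the mutual information, and with bit-metric decoding if it is at most the bit-metric decoding rate.
We derive all four theorems from one union bound, the weak law of large numbers, and Stirling's formula.
The amplitude sequences are explicit, and only the parity signs are drawn at random.
The proof includes the case of equality in the rate condition.
\end{abstract}

\section{Introduction}
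Approaching the capacity of a power-limited channel usually calls for nonuniform inputs, whereas the parity bits of a good binary code are close to uniform.
Probabilistic amplitude shaping (PAS)~\cite{BSS} reconciles the two by shaping only the amplitudes and sending the parity in the signs.

G\"{u}ltekin, Alvarado, and Willems~\cite{GAW} formalized this structure as \emph{sign-coding}.
Their four theorems give achievable information rates (AIRs) for symbol-metric decoding (SMD) and bit-metric decoding (BMD), with and without data in the signs.
A feature of their proofs is that nothing but the parity signs is drawn at random.

This paper gives one short proof of the four theorems that keeps this feature.
The idea is as follows.
Normalize the decoding metric so that it sums to one over all input sequences.
Then at most $1/\tau$ sequences have metric $\tau$ or more.
If there are $n_2$ random parity signs, each wrong sequence is a codeword with probability at most $2^{-n_2}$.
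Hence a wrong codeword reaches the level $\tau$ with probability at most $2^{-n_2}/\tau$.
The law of large numbers tells us which level the transmitted codeword reaches, and thus how many parity signs suffice.

Section~\ref{sec:related} reviews earlier proofs and explains which of their steps are removed.
Sections~\ref{sec:prelim} and~\ref{sec:experiment} set up the channel, the metrics, and the random code.
Section~\ref{sec:airs} states the theorem, and Section~\ref{sec:conc} concludes.
The complete proof is in the two appendices.

\section{Related Work and Our Contribution}\label{sec:related}
\subsection{Notation}
Random variables are written in upper case and their values in lower case.
Sequences are underlined, and sets are calligraphic.
Logarithms are to base two.
The symbols $o(\cdot)$ and $O(\cdot)$ refer to the limit of large block length $n$ with all other parameters fixed.

\subsection{Probabilistic Amplitude Shaping: Earlier Proofs}
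Three kinds of argument have been used.

The first starts from a codebook drawn uniformly from all input sequences and transmits only its shaped members.
B\"{o}cherer analyzed this model with letter typicality in~\cite[App.~B]{BochBMD} and with a general metric in~\cite{BochPS}.
Merhav and B\"{o}cherer~\cite{MB} found the error exponent of a version with linear codes.
The encoders in these works are not required to be sign-coding encoders, and a separate step shows that the codebook has enough shaped members.

The second kind draws all the signs at random and computes an error exponent.
B\"{o}cherer did this for constant-composition amplitudes and a general metric in~\cite[Ch.~10]{BochHab}; we rely here on the accounts of that chapter in~\cite{GAW,MB}, and refer also to~\cite[Ch.~5]{BochFnT}.
Amjad~\cite{Amjad} treated SMD with $\gamma=0$ as a joint source-channel coding problem, and obtained the rate by differentiating a Gallager-type exponent.

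The third kind is the weak typicality argument of~\cite{GAW}, in which the data signs are sent unchanged.
It bounds the error probability by a sum over competing messages, and then compares this sum with an average over independent and identically distributed (i.i.d.) amplitudes.
The comparison rests on a modified typical set, called $\mathcal{B}$-typical, and on a three-part lemma about that set.
For $\gamma>0$, competitors that share the transmitted amplitudes are treated separately.
They produce a second rate constraint, which is then shown to be redundant.
The calculation is carried out once for each of the four theorems.

\subsection{Our Contribution}
We keep the random parity signs of~\cite{GAW}, but take the union bound over the sequences that the decoder would accept.
In a sign-code every input sequence spells out its own message, so the same bound $2^{-n_2}$ applies to every competitor.
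The number of messages never enters the error estimate.
This removes $\mathcal{B}$-typicality, the comparison with i.i.d.\ amplitudes, the second rate constraint, and the separate analysis of BMD.
There is also no exponent to compute or differentiate, and no search for shaped codewords.

The tools are known.
Counting candidates and thinning them with random checks is Cover's binning proof~\cite{Cover} of the Slepian--Wolf theorem~\cite{SW}.
For the codebooks of the first kind above, such a count appears in~\cite[App.~B]{BochBMD} and~\cite[Sec.~5]{MB}.
The normalized metric, the uncertainty $U$ below, and the letter-by-letter use of the law of large numbers come from~\cite{BochPS}, which is the closest argument to ours.
Constant-composition shaping is that of~\cite{CCDM}, and threshold decoding goes back to~\cite{Shannon}.
Our contribution is to apply the count directly to the sign-coding ensemble, where it is the whole of the coding argument.

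We also treat a boundary case.
The theorems of~\cite{GAW} allow equality in the rate condition, while the estimates in~\cite[App.~B]{GAW} use a strict inequality.
For $\gamma>0$ one can lower $\gamma$ slightly.
For $\gamma=0$ this is impossible, and we instead fix a small fraction of the amplitudes, as in the classical shortening of a code.

\section{Preliminaries}\label{sec:prelim}
\subsection{Memoryless Channels}
The input alphabet $\calX$ is that of $2^{m+1}$-ary amplitude shift keying (ASK).
Each input is a product $x=sa$ of a sign $s\in\calS=\{-1,+1\}$ and an amplitude $a\in\calA=\{1,3,\dotsc,2^{m+1}-1\}$.
The amplitudes have an arbitrary one-to-one labeling by bits $(b_1,\dotsc,b_m)$.
We call the elements of $\calX^n$ \emph{words}.

The channel is memoryless, with $p(y|x)$ a probability mass function or a density.
We fix an amplitude distribution $p(a)$.
Throughout, $A$ has this distribution, $S$ is uniform and independent of $A$, and $Y$ is the output for the input $X=SA$.
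The label of $A$ is $(B_1,\dotsc,B_m)$.

\subsection{Decoding Metrics}
The two metrics are
\begin{equation}
q(x|y)=
\begin{cases}
p(x|y) & \text{for SMD},\\
p(s|y)\prod_{j=1}^m p(b_j|y) & \text{for BMD}.
\end{cases}
\end{equation}
Outputs with $p(y)=0$ will not occur and can be ignored.
Both metrics sum to one over $x\in\calX$.
Therefore $q(\ux|\uy)=\prod_{i=1}^n q(x_i|y_i)$ sums to one over all words $\ux$.
The \emph{uncertainty} of the metric is the finite number
\begin{equation}
U=E[-\log q(X|Y)]=
\begin{cases}
H(X|Y) & \text{for SMD},\\
H(S|Y)+\sum_{j=1}^m H(B_j|Y) & \text{for BMD}.
\end{cases}
\end{equation}
The difference $H(X)-U$ is the mutual information $I(X;Y)$ for SMD.
For BMD it is, by definition, the rate $\rbmd$.

\section{Random Sign-Coding Experiment}\label{sec:experiment}
\subsection{Sign-Codes}
The following is~\cite[Def.~2]{GAW}, with message indices identified with the sequences they select.

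\begin{definition}[Sign-code]
Let $n=n_1+n_2$, and let $\calT\subseteq\calA^n$ be a nonempty \emph{shaping set}.
A message is a pair $(\ua,\us')$, uniformly distributed over $\calT\times\calS^{n_1}$.
A sign-code assigns to each message a sequence $\us''\in\calS^{n_2}$ of \emph{parity signs}.
The codeword of the message has amplitudes $\ua$ and signs $(\us',\us'')$.
The rate is $(\log|\calT|+n_1)/n$.
The code is \emph{basic} if $n_1=0$ and \emph{modified} if $n_1>0$.
\end{definition}

In the random experiment, $\calT$ is fixed, and the parity signs of all messages are independent fair coin flips.
We write $\uX$ for the transmitted codeword and $\uY$ for the channel output.

\subsection{Shaping Layer}
Round each $np(a)$ down, and add the total remainder to the count of the smallest amplitude of positive probability.
This gives integers $k_a=np(a)+O(1)$ that sum to $n$, with $k_a=0$ whenever $p(a)=0$.
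Let $\calT_n$ be the set of sequences in which each amplitude $a$ occurs exactly $k_a$ times.
By Stirling's formula,
\begin{equation}\label{eq:size}
\log|\calT_n|=\log\frac{n!}{\prod_a k_a!}=nH(A)+o(n).
\end{equation}
Our shaping set will be $\calT_n$ or, in one boundary case, the sequences of $\calT_n$ with a fixed prefix.
The rounding only moves weight to the smallest amplitude, so every codeword has energy at most $nE[A^2]$.

\subsection{Decoding Rules}\label{ssec:decoding}
The \emph{threshold decoder} with level $\tau>0$ accepts a codeword $\ux$ if $q(\ux|\uy)\geq\tau$.
It outputs the accepted codeword if there is exactly one, and fails otherwise.
Let $\oPe$ be its error probability, averaged over messages and codes.
Let $q(\calT|\uy)\leq 1$ be the sum of $q(\ux|\uy)$ over all words whose amplitude sequence lies in $\calT$.
The next lemma is proved in Appendix~A.

\begin{lemma}[Counting bound]\label{lem:count}
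For every shaping set $\calT$, every split $n=n_1+n_2$, and every $\tau>0$,
\begin{equation}\label{eq:count}
\oPe\leq\Pr\{q(\uX|\uY)<\tau\}+\frac{2^{-n_2}}{\tau}\,E[q(\calT|\uY)].
\end{equation}
\end{lemma}

We also cover two other rules.
The \emph{maximum-metric decoder} outputs a codeword that maximizes $q(\ux|\uy)$.
The \emph{typicality decoder} of~\cite[Sec.~IV-C]{GAW} is defined for discrete outputs with $H(Y)<\infty$.
Call a tuple of sequences $\eta$-typical if every nonempty subtuple $\underline{v}$, with corresponding random variables $V$, satisfies
\begin{equation}\label{eq:typical}
\left|-\frac1n\sum_{i=1}^n\log p(v_i)-H(V)\right|\leq\eta.
\end{equation}
For SMD, this decoder looks for the unique codeword with $(\ua,\us,\uy)$ typical.
For BMD, it looks for the unique codeword with all of $(\us,\uy),(\underline{b}_1,\uy),\dotsc,(\underline{b}_m,\uy)$ typical.

\section{Achievable Information Rates of Sign-Coding}\label{sec:airs}
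We use the notion of achievability in~\cite[Def.~3]{GAW}.

\begin{definition}[Achievable rate]\label{def:air}
We call $R$ achievable if, given $\delta>0$, every sufficiently large block length admits a sign-code of rate at least $R-\delta$ that is decoded with average error probability at most $\delta$.
\end{definition}

In particular, a supremum of achievable rates is achievable.

\begin{theorem}[Sign-coding with SMD or BMD]\label{thm:main}
Consider a memoryless channel with ASK input $X=SA$, where $A$ has any distribution $p(a)$ and $S$ is uniform and independent of $A$.
Let $0\leq\gamma<1$ satisfy
\begin{equation}\label{eq:condition}
H(A)+\gamma\leq
\begin{cases}
I(X;Y) & \text{for SMD},\\
\rbmd & \text{for BMD}.
\end{cases}
\end{equation}
Then $H(A)+\gamma$ is achievable, by basic sign-codes if $\gamma=0$ and by modified sign-codes if $\gamma>0$, with shaping sets contained in $\calT_n$.
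This holds for the threshold and maximum-metric decoders.
If the output is discrete with $H(Y)<\infty$, it also holds for the typicality decoder.
\end{theorem}

The proof is in Appendix~B.
Setting $\gamma=0$ and maximizing over $p(a)$ gives Theorems~1 and~3 of~\cite{GAW}, since $H(B_1,\dotsc,B_m)=H(A)$.
Maximizing over both $p(a)$ and $\gamma$ gives Theorems~2 and~4.

Since $H(X)=H(A)+1$, both lines of \eqref{eq:condition} are equivalent to
\begin{equation}\label{eq:parity}
U\leq 1-\gamma.
\end{equation}
In words, the fraction of parity signs is at least the uncertainty.

\begin{example}
Equality in \eqref{eq:condition} matters for basic sign-coding.
It is the case in which the rate $H(A)$ meets the mutual information, as at the 4-ASK capacity point of $0.562$ bit per symbol in~\cite[Example~1]{GAW}.
It cannot always be approached through strict inequalities.
For the channel $Y=|X|$, every $p(a)$ has $H(A)=I(X;Y)$.
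\end{example}

\begin{remark}[Binary linear codes]
The proof uses only that the parity sequences of the messages are uniform and pairwise independent.
As in~\cite[Remark~1]{GAW}, we may therefore use a systematic version of the ensemble of~\cite[Sec.~6.2]{Gallager}.
Write the message as a string $u$ of $mn+n_1$ bits, and take the parity to be $uG+d$ over the binary field, with $G$ and $d$ independent and uniform.
For $\tilde u\neq u$, the vector $(u+\tilde u)G$ is uniform, and $uG+d$ is uniform and independent of $G$.
This gives the required pairwise independence.
If $H(A)>0$ and $n$ is large, the offset $d$ can be omitted: no message has $u=0$, and two distinct nonzero binary vectors are linearly independent.
\end{remark}

\section{Conclusions}\label{sec:conc}
For memoryless channels with ASK inputs and uniform signs independent of the amplitudes, the four sign-coding theorems of~\cite{GAW} follow from one count.
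At most $2^{n(U+\varepsilon)}$ words pass a test that the transmitted word passes with high probability, and each parity sign halves the chance that a wrong one is a codeword.
The choice between SMD and BMD only changes the value of $U$.

\section*{Appendix A\\ Proof of Lemma~\ref{lem:count}}
An error requires that $q(\uX|\uY)<\tau$ or that a codeword other than $\uX$ is accepted.
To bound the second event, condition on $(\uX,\uY)=(\ux,\uy)$.
Let $\calL$ be the set of words $\uxt\neq\ux$ with amplitude sequence in $\calT$ and $q(\uxt|\uy)\geq\tau$.
Their metrics sum to at most $q(\calT|\uy)$, so
\begin{equation}
|\calL|\leq q(\calT|\uy)/\tau.
\end{equation}

A word $\uxt\in\calL$ can only be the codeword of the message formed by its amplitudes and its first $n_1$ signs.
If this is the transmitted message, then $\uxt$ is not a codeword, because $\uxt\neq\ux$.
Otherwise, the parity signs of this message are still uniform under the conditioning, and they match the last $n_2$ signs of $\uxt$ with probability $2^{-n_2}$.
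Hence $\calL$ contains a codeword with probability at most $2^{-n_2}|\calL|$.
Averaging over $(\uX,\uY)$ gives \eqref{eq:count}.
\hfill$\square$

\section*{Appendix B\\ Proof of Theorem~\ref{thm:main}}
Some code is at least as good as the average, so it suffices to make the average error probability vanish.
We treat the threshold decoder first.

\subsection*{A. The Main Argument}
Let $\calT\subseteq\calT_n$, and condition on the transmitted amplitudes.
The $n$ transmitted signs are then independent and uniform: the first $n_1$ are data, and the others are coin flips.
So the pairs $(X_i,Y_i)$ are independent, and for each $a$, exactly $k_a$ of them are distributed as $(X,Y)$ given $A=a$.
Let $f$ satisfy $E|f(X,Y)|<\infty$.
The distribution of $\sum_i f(X_i,Y_i)$ is the same for every amplitude sequence in $\calT_n$.
The weak law of large numbers, applied once for each $a$ with $p(a)>0$, gives
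\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^n f(X_i,Y_i)\longrightarrow\sum_a p(a)\,E[f(X,Y)\mid A=a]=E[f(X,Y)]
\end{equation}
in probability.

Take $f=-\log q$ and $\tau=2^{-n(U+\varepsilon)}$ with $\varepsilon>0$ fixed.
By \eqref{eq:lln}, the first term of \eqref{eq:count} vanishes, so
\begin{equation}\label{eq:master}
\oPe\leq o(1)+2^{n(U+\varepsilon)-n_2}\,E[q(\calT|\uY)].
\end{equation}

If $U<1-\gamma$, choose $\calT=\calT_n$, $n_1=\lfloor\gamma n\rfloor$, and $\varepsilon<1-\gamma-U$.
Since $n_2\geq(1-\gamma)n$ and $q(\calT|\uY)\leq1$, we get $\oPe\to0$.
By \eqref{eq:size}, the rate tends to $H(A)+\gamma$.

If $U=1-\gamma$ and $\gamma>0$, apply this result to $\gamma'\in(0,\gamma)$ and let $\gamma'$ increase to $\gamma$.

\subsection*{B. Equality for Basic Sign-Coding}
By \eqref{eq:parity}, only the case $\gamma=0$, $U=1$ remains.
Here $n_2=n$.
Write $q(\pm a|y)=q(+a|y)+q(-a|y)$.

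Suppose that $q(\pm A|Y)=1$ almost surely.
Every wrong codeword differs from $\uX$ in some amplitude, because $n_1=0$, and so it almost surely has metric zero.
Thus $\calT=\calT_n$ gives $\oPe=\Pr\{q(\uX|\uY)<\tau\}\to0$.

Otherwise, some amplitude $a$ with $p(a)>0$ has
\begin{equation}
\theta=E[q(\pm a|Y)\mid A=a]<1.
\end{equation}
Fix $0<\lambda<p(a)/2$ and put $\ell=\lceil\lambda n\rceil$.
Let $\calT$ consist of the sequences in $\calT_n$ that begin with $\ell$ copies of $a$.
For large $n$,
\begin{IEEEeqnarray}{rCl}
\frac{|\calT|}{|\calT_n|}&=&\prod_{i=0}^{\ell-1}\frac{k_a-i}{n-i}\;\geq\;\left(\frac{p(a)}{2}\right)^{\ell},\label{eq:loss}\\
E[q(\calT|\uY)]&\leq&E\left[\prod_{i=1}^{\ell}q(\pm a|Y_i)\right]\;=\;\theta^{\ell}.\label{eq:gain}
\end{IEEEeqnarray}
In \eqref{eq:gain}, we summed the metric freely over the last $n-\ell$ positions, and used that $Y_1,\dotsc,Y_\ell$ are independent and distributed as $Y$ given $A=a$.
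Now \eqref{eq:master} gives $\oPe\leq o(1)+(2^{\varepsilon}\theta^{\lambda})^n$, which vanishes for small enough $\varepsilon$.
By \eqref{eq:size} and \eqref{eq:loss}, the rate is at least $H(A)-\lambda\log(2/p(a))-o(1)$.
Since $\lambda$ can be arbitrarily small, $H(A)$ is achievable.

\subsection*{C. The Other Decoding Rules}
Whenever the threshold decoder is correct, $\uX$ has a strictly larger metric than every other codeword.
The maximum-metric decoder is then correct too.

For the typicality decoder, take $\eta=\varepsilon/(2m+2)$.
By \eqref{eq:lln}, the transmitted codeword passes the finitely many tests \eqref{eq:typical} with probability tending to one.
Any $\eta$-typical pair $(\underline{v},\uy)$ satisfies
\begin{equation}
\prod_{i=1}^n p(v_i|y_i)=\frac{\prod_i p(v_i,y_i)}{\prod_i p(y_i)}\geq2^{-n(H(V|Y)+2\eta)}.
\end{equation}
For SMD, use this with $V=(A,S)$.
For BMD, multiply its $m+1$ instances with $V=S,B_1,\dotsc,B_m$.
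In both cases, a codeword that passes the typicality tests has $q(\ux|\uy)\geq\tau$.
So if a wrong codeword passes them, the threshold decoder errs as well.
The average error probability of the typicality decoder is therefore at most $\oPe+o(1)$.
\hfill$\square$

\end{document}
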